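# Minimal and strongly minimal cut-generating functions: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^q$ be a closed set that misses the origin, while its closed convex hull $\hat S$ contains it. Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick state two conditions under which a minimal cut-generating function for $S$ is strongly minimal. We show that the second condition is insufficient as printed, even for a subset of a translate of $\mathbb Z^3$. We give a short proof of the theorem under the first condition, and under the second with one closure added. This change is void when the recession cone of $\hat S$ is polyhedral, whereas every nonpolyhedral closed convex cone is the recession cone in some counterexample. The proof lowers the function in a single direction and uses little more than subadditivity.

**Keywords:** Integer programming; Convex analysis; Cut-generating functions; $S$-free sets; Recession cones

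## 1 Introduction

### 1.1 Cuts and the functions that generate them

Throughout, $S\subset\mathbb R^q$ is a fixed nonempty closed set with $0\notin S$. Each real matrix $R=[r_1,\dots,r_n]$ with $q$ rows defines a set
$$X(R,S):=\{x\in\mathbb R^n_+ : Rx\in S\},$$
from which the origin is to be separated. In integer programming, $S$ is typically a subset of $\mathbb Z^q-b$ with $b\notin\mathbb Z^q$.

We follow the terminology of [CCDLM2013]. A function $\rho:\mathbb R^q\to\mathbb R$ is *sublinear* if it is positively homogeneous and subadditive; it is then continuous. It is a *cut-generating function* (CGF) if, in addition, $\sum_j\rho(r_j)x_j\ge1$ for every $R$ and every $x\in X(R,S)$.

A sublinear $\rho$ *represents* the set $V(\rho):=\{r:\rho(r)\le1\}$, a closed convex neighborhood of $0$. Such a neighborhood is *$S$-free* if its interior misses $S$. It is *maximal* if, moreover, no other $S$-free neighborhood contains it.

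With a closed convex neighborhood $V\neq\mathbb R^q$ of $0$ we associate its recession cone $V_\infty$, its lineality space $L:=V_\infty\cap(-V_\infty)$, its support function $\sigma_V(d):=\sup_{r\in V}d^\top r$, and the functions
$$\gamma_V(r):=\inf\{\lambda>0:r\in\lambda V\},\qquad \mu_V(r):=\sup\{d^\top r:\sigma_V(d)=1\}.$$

**Definition 1 (Minimality, strong minimality).** A CGF $\rho$ is *minimal* if no other CGF lies below it. It is *strongly minimal* if it lies below every CGF $\rho'$ such that $\rho'\le\gamma_{V(\rho)}$. □

### 1.2 When does minimality imply strong minimality?

Set $\hat S:=\overline{\operatorname{conv}}\,S$ and suppose that $0\in\hat S$. The main result of [CCDLM2013], its Theorem 4, asserts that a minimal $\mu_V$ is strongly minimal in each of two cases:

**(i)** $V_\infty\cap\hat S_\infty=\{0\}$;

**(ii)** $V_\infty\cap\hat S_\infty=L\cap\hat S_\infty$, and $\hat S=G+\hat S_\infty$ for some nonempty bounded set $G$.

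This statement cannot be proved in full, because **it is false in case (ii)**; see Example 1. The repair is small. Since $V_\infty+L=V_\infty$, the first equation in (ii) is equivalent to $V_\infty\cap(\hat S_\infty+L)=L$. We add a closure:

**(ii′)** $V_\infty\cap\operatorname{cl}(\hat S_\infty+L)=L$, and $\hat S=G+\hat S_\infty$ for some nonempty bounded set $G$.

**Theorem 1 (Minimal ⇒ strongly minimal).** *Assume that $0\in\hat S$, that $\mu_V$ is a minimal CGF, and that (i) or (ii′) holds. Then $\mu_V$ is strongly minimal.*

Thus case (i) stands unchanged. So does case (ii) whenever $\hat S_\infty+L$ is closed, and in particular whenever $\hat S_\infty$ is polyhedral.

### 1.3 Goals, earlier work and outline

Our goal is an elementary, self-contained proof of Theorem 1. Section 2 collects the basic facts on representations. Section 3 derives the theorem from a growth condition, $\rho(-s)\le\kappa\rho(s)$ on $S$. The argument treats both cases together. It involves no polar sets, no extreme points and no approximation of $V$. Section 4 gives the counterexample and shows that (ii) is reliable exactly for polyhedral recession cones.

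Finite sets of lattice points were studied in [J1981], and lattice points of rational polyhedra in [DW2010] and [BCCZ2010]. There $\hat S$ is a polyhedron, so the correction does not affect those results. The general theory is due to [CCDLM2013], with proofs in the extended version [CCDLM2015]. It is surveyed in [BCD2015] and revisited in the talk [Z2023]. Our correction concerns the statement in [CCDLM2013]; the full texts of [CCDLM2015] and [Z2023] were not available to us for a line-by-line comparison.

No result of these works is assumed. The other four theorems of [CCDLM2013] take a few lines each, and we reprove them along the way without claiming the statements as new.

## 2 Representations

### 2.1 Elementary facts

Let $\rho$ represent $V$. For $\lambda>0$, we have $r\in\lambda V$ exactly when $\rho(r)\le\lambda$. Together with homogeneity and continuity, this gives
$$\gamma_V=\max\{\rho,0\},\qquad V_\infty=\{r:\rho(r)\le0\},\qquad \operatorname{int}V=\{r:\rho(r)<1\}.\tag{1}$$
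For $\ell\in L$ we have $\rho(\pm\ell)\le0$, so subadditivity yields
$$\rho(r+\ell)=\rho(r)\quad\text{for all } r\in\mathbb R^q.\tag{2}$$

**Lemma 1.** *A sublinear $\rho$ is a CGF if and only if $\rho\ge1$ on $S$, that is, if and only if $V(\rho)$ is $S$-free.*

*Proof.* If $\rho\ge1$ on $S$ and $x\in X(R,S)$, then $\sum_j\rho(r_j)x_j\ge\rho(Rx)\ge1$. Conversely, given $s\in S$, take $R=[s]$ and $x=1$. The last assertion follows from (1). □

This is [CCDLM2013, Theorem 1]. We use it from now on without mention.

### 2.2 The two extreme representations

Only the first sentence of the next result is needed for Theorem 1.

**Proposition 1.** *If $V\ne\mathbb R^q$ is a closed convex neighborhood of $0$, then $\mu_V$ represents $V$. Moreover, a sublinear $\rho$ represents $V$ exactly when $\mu_V\le\rho\le\gamma_V$.*

*Proof.* Since $V$ contains a ball around $0$, we have $\sigma_V\ge\varepsilon\|\cdot\|$ for some $\varepsilon>0$. Hence $D:=\{d:\sigma_V(d)=1\}$ is bounded. Clearly $\mu_V\le1$ on $V$. If $r\notin V$, separation provides $d\neq0$ with $\sigma_V(d)<d^\top r$. After scaling, $d\in D$, so $\mu_V(r)>1$. Thus $D\ne\emptyset$, and $\mu_V$ is a finite sublinear function representing $V$.

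Let $\rho$ represent $V$. Then $\rho\le\gamma_V$ by (1). For $r,a\in V$, sublinearity shows that $r+(1-\rho(r))a\in V$. Every $d\in D$ therefore satisfies
$$d^\top r+(1-\rho(r))\,d^\top a\le1.$$
Taking the supremum over $a\in V$ gives $d^\top r\le\rho(r)$. So $\mu_V\le\rho$ on $V$, and everywhere by homogeneity. The converse holds because both $\mu_V$ and $\gamma_V$ represent $V$. □

This is [CCDLM2013, Theorem 2]. The existence of a smallest representation is due to Basu, Cornuéjols and Zambelli [BCZ2011]; see [Z2013] for normed spaces.

## 3 From minimality to strong minimality

### 3.1 Lowering a CGF in one direction

Minimality enters the proof only through the following test.

**Lemma 2.** *Let $\rho$ be a minimal CGF, let $a\in\mathbb R^q$ and $\alpha\in\mathbb R$. If*
$$\rho(s-ta)+t\alpha\ge1\quad\text{for all } s\in S,\ t\ge0,\tag{3}$$
*then $\alpha\ge\rho(a)$.*

*Proof.* Define
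$$\psi(r):=\inf_{t\ge0}\,\{\rho(r-ta)+t\alpha\}.$$
Taking $t=0$ gives $\psi\le\rho$. For a fixed $s\in S$, subadditivity and (3) give $\psi(r)\ge1-\rho(s-r)$, so $\psi$ is finite. It is positively homogeneous (scale $t$) and subadditive (add the two values of $t$). By (3) it is a CGF, so $\psi=\rho$. Taking $t=1$ gives $\rho(a)=\psi(a)\le\alpha$. □

The function $\psi$ is an infimal convolution. Testing minimality by lowering one value is a familiar device: it underlies the symmetry conditions for integer variables in [GJ1972] and [YC2016].

### 3.2 A growth condition

**Theorem 2.** *Let $\rho$ be a minimal CGF that is not linear. Suppose that, for some $\kappa\ge0$,*
$$\rho(-s)\le\kappa\,\rho(s)\quad\text{for all } s\in S.\tag{4}$$
*Then $\rho$ is strongly minimal.*

*Proof.* Otherwise, by (1), there is a CGF $\rho'\le\max\{\rho,0\}$ for which the open set $\{r:\rho'(r)<\rho(r)\}$ is nonempty. Since $\rho$ is not linear, the seminorm $r\mapsto\rho(r)+\rho(-r)$ vanishes only on a proper subspace. So we can choose $a$ with
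$$\eta:=\rho(a)-\rho'(a)>0,\qquad w:=\rho(a)+\rho(-a)>0,$$
scaled so that $\rho(a)=1$ if $\rho(a)>0$. Put
$$\delta:=\eta\,\min\Big\{1,\frac{w}{1+\kappa}\Big\}>0.$$
We show that (3) holds with $\alpha=\rho(a)-\delta$, which contradicts Lemma 2.

Fix $s\in S$ and $t\ge0$. Write $u:=s-ta$ and $f:=\rho(u)+t\rho(a)$, so that $f\ge\rho(s)\ge1$. We must prove $f-\delta t\ge1$.

*Case $\rho(u)\ge0$.* Then $\rho'(u)\le\rho(u)$, and
$$1\le\rho'(s)\le\rho'(u)+t\rho'(a)\le f-\eta t\le f-\delta t.$$

*Case $\rho(u)<0$.* Now $f\ge1$ forces $\rho(a)>0$, so $\rho(a)=1$. The vector $v:=u+|\rho(u)|\,a$ satisfies $\rho(v)\le0$, hence $\rho'(v)\le0$. Since $s=v+fa$,
$$1\le\rho'(s)\le f\rho'(a)=f-\eta f.$$
On the other hand, $-ta=u-s$ gives $t\rho(-a)\le\rho(u)+\rho(-s)$. Adding $t\rho(a)$ and using (4), we obtain
$$tw\le f+\rho(-s)\le(1+\kappa)f.$$
Thus $\eta f\ge\delta t$, and again $1\le f-\delta t$. □

It remains to verify (4).

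*Proof of Theorem 1.* Let $\rho:=\mu_V$, which represents $V$. It is not linear, for a linear function that is at least $1$ on $S$ is at least $1$ on $\hat S$, and $0\in\hat S$.

Set $N:=\{0\}$ in case (i) and $N:=L$ in case (ii′). In both cases,
$$V_\infty\cap\operatorname{cl}(\hat S_\infty+N)=N.\tag{5}$$
Let $\pi$ be the orthogonal projection onto $N^\perp$. By (2), $\rho\circ\pi=\rho$.

Suppose that (4) fails for every $\kappa$. Then there are $s_k\in S$, $k\ge1$, with $\rho(-s_k)>k\rho(s_k)\ge k$. Hence $\tau_k:=\|\pi s_k\|\to\infty$. Along a subsequence, $z_k:=\pi s_k/\tau_k$ converges to a unit vector $z\in N^\perp$. From $\rho(z_k)<\rho(-z_k)/k$ we get $\rho(z)\le0$, that is, $z\in V_\infty$.

- In case (i), $z=\lim s_k/\tau_k$ lies in $\hat S_\infty$, by the usual description of a recession cone through such limits [R1970, Theorem 8.2].
- In case (ii′), choose $g_k\in G$ with $s_k-g_k\in\hat S_\infty$. Then $z_k-g_k/\tau_k\in\hat S_\infty+L$ and $g_k/\tau_k\to0$, so $z\in\operatorname{cl}(\hat S_\infty+L)$.

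By (5), $z\in N$, which is impossible for a unit vector of $N^\perp$. So (4) holds and Theorem 2 applies. □

Normalizing an unbounded sequence modulo the lineality space is a standard step, which we recall from the arguments of [BCCZ2010] and [CCDLM2015].

### 3.3 Maximal and asymptotically maximal sets

The next result consists of Theorems 3 and 5 of [CCDLM2013]. Part (a) shows that the set $V$ in Theorem 1 is maximal.

**Proposition 2.** *Let $V$ be $S$-free.*

*(a) $V$ is maximal if and only if $\mu_V$ is strongly minimal.*

*(b) If $V$ is represented by a minimal CGF $\rho$, then every $S$-free $W\supset V$ has $W_\infty=V_\infty$.*

*Proof.* (a) Let $V$ be maximal and let $\rho'\le\gamma_V$ be a CGF. The $S$-free set $V(\rho')$ contains $V$, hence equals $V$, and Proposition 1 gives $\rho'\ge\mu_V$. Conversely, let $\mu_V$ be strongly minimal and let $W\supset V$ be $S$-free. Then $\gamma_W\le\gamma_V$ is a CGF, so $\gamma_W\ge\mu_V$ and $W\subset V$.

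(b) Clearly $V_\infty\subset W_\infty$. Let $a\in W_\infty$, so that $\gamma_W(a)=0$. For $s\in S$ and $t\ge0$,
$$1\le\gamma_W(s)\le\gamma_W(s-ta)\le\max\{\rho(s-ta),0\}.$$
So (3) holds with $\alpha=0$. Lemma 2 gives $\rho(a)\le0$, that is, $a\in V_\infty$. □

## 4 Why the closure is needed

### 4.1 A counterexample with lattice points

We start from a planar pattern. As in [CCDLM2013, Example 5], remote points of $S$ prevent the function from being lowered, although a facet of $V$ can be pushed outwards.

**Lemma 3.** *Let $A:r\mapsto(x(r),y(r))$ be a linear map from $\mathbb R^q$ onto $\mathbb R^2$. Suppose that*

*(a) every $s\in S$ satisfies $As=(\frac12,-\frac12)$ or $y(s)\ge\frac12$;*

*(b) $A(S)$ contains $(\frac12,-\frac12)$ and the points $(-\frac12-k,\frac32)$ for all integers $k\ge1$.*

*Let $V:=\{r:x(r)\le\frac12,\ y(r)\le\frac14\}$. Then $\mu_V=\max\{2x,4y\}$, and this function is a minimal CGF that is not strongly minimal.*

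*Proof.* By (a), both $\rho:=\max\{2x,4y\}$ and $\rho':=\max\{2x,2y\}$ are CGF's. We have $V(\rho)=V$ and $\rho'\le\max\{\rho,0\}$, but $\rho'(r)<\rho(r)$ when $Ar=(0,1)$. So $\rho$ is not strongly minimal.

Let $\psi\le\rho$ be a CGF. A sublinear function is the maximum of its linear minorants, and those of $\rho$ are the forms
$$d_\lambda:=2\lambda x+4(1-\lambda)y,\qquad\lambda\in[0,1].$$
Hence $\psi=\max_{\lambda\in I}d_\lambda$ for a nonempty closed interval $I\subset[0,1]$. We use $\psi\ge1$ at the points given by (b).

- At $(\frac12,-\frac12)$, the value of $d_\lambda$ is $3\lambda-2$. So $1\in I$.
- At $(-\frac12-k,\frac32)$, it is $6-(2k+7)\lambda$. So $\min I\le5/(2k+7)$ for all $k$, and $0\in I$.

Thus $\psi=\rho$, and $\rho$ is minimal. By Proposition 1, $\mu_V$ is a CGF below $\rho$, so $\mu_V=\rho$. □

For this $V$ we have
$$V_\infty=\{r:x(r)\le0,\ y(r)\le0\},\qquad L=\ker A.\tag{6}$$

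*Example 1 (Condition (ii) is not sufficient).* In $\mathbb R^3$, let $A(x,y,z):=(x,y)$ and
$$C:=\{(x,y,z):y\ge0,\ z\ge0,\ x^2\le yz\},\qquad p:=(\tfrac12,-\tfrac12,0).$$
The set $C$ is a closed convex cone. With $[-p,p]$ denoting a segment, define
$$Q:=[-p,p]+C,\qquad S:=Q\cap(\mathbb Z^3+p).$$
Then $S$ is closed and $0\notin S$. Since $\pm p\in S$, we have $0\in\hat S$.

*Lemma 3 applies.* Write $s\in S$ as $\theta p+c$ with $|\theta|\le1$ and $c\in C$. The number $y(s)=-\theta/2+y(c)$ lies in $\mathbb Z+\frac12$ and is at least $-\frac12$. If it equals $-\frac12$, then $\theta=1$ and $y(c)=0$, whence $x(c)=0$. This proves (a). For (b), use $p$ and the points $-p+(-k,1,k^2)$ of $S$. So $\mu_V$ is minimal and not strongly minimal.

*Condition (ii) holds.* The set $Q$ is closed and convex, so $\hat S\subset Q$. If $c\in C$ is rational, then $p+mc\in S$ for infinitely many positive integers $m$, so $c\in\hat S_\infty$. Rational points are dense in the full-dimensional cone $C$, hence $C\subset\hat S_\infty$. It follows that
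$$\hat S=[-p,p]+C,\qquad\hat S_\infty=C.$$
Finally, by (6), a point of $V_\infty\cap C$ has $y=0$, hence $x=0$, and so lies in $L$.

This contradicts [CCDLM2013, Theorem 4(ii)]. Condition (ii′) does fail here: the vector $(-1,0,0)\in V_\infty\setminus L$ is the limit of the points $(-1,\frac1k,k)-(0,0,k)$ of $C+L$. □

### 4.2 The cones for which no correction is needed

Example 1 exploits the classical fact that a circular cone has a nonclosed projection. Mirkil [M1957] proved that this is general: *if a closed convex cone $C\subset\mathbb R^q$ is not polyhedral, then $A(C)$ is not closed for some linear map $A$ onto $\mathbb R^2$.* We use his theorem only in the next result.

**Proposition 3.** *For a closed convex cone $C\subset\mathbb R^q$, the following are equivalent:*

*(a) $C$ is polyhedral;*

*(b) for all $S$ and $V$ satisfying $0\in\hat S$, $\hat S_\infty=C$ and (ii), minimality of $\mu_V$ implies its strong minimality.*

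*Proof.* If $C$ is polyhedral, then $C+L$ is polyhedral, hence closed. So (ii) coincides with (ii′), and Theorem 1 gives (b).

If $C$ is not polyhedral, take $A$ as in Mirkil's theorem. The convex cone $P:=A(C)$ contains $0$ and is not closed. It is therefore not contained in a line, and has nonempty interior. Pick $e\in(\operatorname{cl}P)\setminus P$ and $e'\in\operatorname{int}P$. As $e$ is a nonzero boundary point of a planar convex cone, the line $\mathbb Re$ supports $P$.

Choose coordinates $(x,y)$ in $\mathbb R^2$ with $e=(-1,0)$ and $e'=(0,1)$. Then $y\ge0$ on $P$. Since $e\notin P$, the cone $P$ meets $\{x\le0,\ y\le0\}$ only at $0$. Moreover $(-k,1)=ke+e'\in\operatorname{int}P$ for all $k\ge1$.

Take $p$ with $Ap=(\frac12,-\frac12)$ and set $S:=\{p\}\cup(-p+C)$. This closed set misses $0$ and satisfies both hypotheses of Lemma 3. Its closed convex hull is $[-p,p]+C$, which contains $0$ and has recession cone $C$. For the set $V$ of Lemma 3, (6) gives $V_\infty\cap C\subset L$, so (ii) holds. Yet $\mu_V$ is minimal and not strongly minimal, so (b) fails. □

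All closed convex cones in dimension at most two are polyhedral. The printed statement is therefore true for $q\le2$, and Example 1 has the smallest possible dimension.
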